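\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{Computing the multivariate Bergsma--Dassios sign covariance:
optimal exponents for subtraction-free counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Heller} computed the sign covariance of \cite{Bergsma} in $O(n^2)$ time
by counting concordant and discordant quadruples. \cite{WDM} extended the
statistic to vectors in $\mathbb R^r$ and $\mathbb R^s$, with a nearly
quadratic algorithm. We determine how far such counting can be improved for
their joint extension. For fixed dimensions with $r+s\ge3$ we compute it in
time $n^e$ up to logarithmic factors, where $e$ is $3/2$, $5/3$ or $7/4$
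according to the dimensions and the presence of ties. We prove that each
exponent is optimal among methods that count weighted discordant quadruples
without subtraction. These lower bounds need no complexity hypothesis, and
those for data without ties hold even for a typical Gaussian sample. In this
model ties have a polynomial cost: for $r\ge3$ and $s=1$ they raise the
exponent from $3/2$ to $5/3$.
\end{abstract}

\section{Introduction}

A rank test of independence can be applied to a large sample
$(x_p,y_p)_{p=1}^n$ only if its statistic can be evaluated quickly. The sign
covariance of \cite{Bergsma} is an average over quadruples, so its definition
suggests $O(n^4)$ operations. \cite{WDL} lowered this to $O(n^2\log n)$.
\cite{Heller} reached $O(n^2)$, with or without ties, by reading the required
counts from a table of cumulative sums. For scalar data without ties,
\cite{EZL} later obtained $\Ot(n)$, where $\Ot$ hides powers of $\log n$.

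For vector data the best published bound that we know is still quadratic. Let
$x_p\in\mathbb R^r$ and $y_p\in\mathbb R^s$, where $r\ge s\ge1$ are fixed.
Write $u\prec v$ if $u$ is smaller than $v$ in every coordinate, and let
$I(z_1,z_2,z_3,z_4)$ be the indicator that $z_i\prec z_j$ for all
$i\in\{1,2\}$ and $j\in\{3,4\}$. The \emph{joint} sign covariance of
\cite{WDM} is estimated by
\begin{equation}\label{eq:t}
t^*=\frac{(n-4)!}{n!}\sum_{p_1,p_2,p_3,p_4\ \mathrm{distinct}}
a(x_{1234})\,a(y_{1234}),
\end{equation}
where $z_{ijkl}$ stands for $(z_{p_i},z_{p_j},z_{p_k},z_{p_l})$ and
\[
a(z_{1234})=I(z_{1234})+I(z_{3412})-I(z_{1324})-I(z_{2413}).
\]
Their \emph{partial} version replaces ``in every coordinate'' by ``in at least
one coordinate''. For $r=s=1$ both are the original statistic. \cite{WDM}
compute both in $O(n^2\log^{2(r+s)-1}n)$ time by range counting. Unless we say
otherwise, $t^*$ is the joint version.

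We will compute $t^*$ in time $\Ot(n^e)$, with $e$ as in Table~\ref{tab:e}.
Our main result is that none of these exponents can be lowered by a method
that counts weighted discordant quadruples using only additions and
multiplications. This remains so if the count of points in every region is
supplied free of charge. For data without ties it also remains so for a random
sample from any density that is bounded away from zero on some box.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
dimensions & without ties & ties allowed\\
\hline
$r=s=1$ & $1$ & $1$\\
$r=2,\ s=1$ & $3/2$ & $3/2$\\
$r\ge3,\ s=1$ & $3/2$ & $5/3$\\
$s\ge2,\ r+s\le5$ & $5/3$ & $5/3$\\
$s\ge2,\ r+s\ge6$ & $7/4$ & $7/4$\\
\hline
\end{tabular}
\caption{The exponent $e$. A tie is an agreement of two observations in some
coordinate. The first row is included for completeness.}
\label{tab:e}
\end{table}

The restriction on subtraction cannot be dropped, since we also obtain
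$O(n^{1.704})$ in every fixed dimension by fast matrix multiplication. For
unrestricted algorithms we prove reductions. When $r+s\ge3$, computing $t^*$
is at least as hard as counting triangles in a graph with $n$ edges. In the
last row of the table it is as hard as any rank statistic of degree four in
any fixed dimension, up to logarithmic factors. The partial version has the
latter property already for $r=s=2$.

The closest algorithmic work is that of \cite{Chan}, who detects four-vertex
patterns in intersection graphs of boxes in $O(n^{1.715})$ time. We use the
same two tools, namely dyadic decomposition and the division into heavy and
light values of \cite{AYZ}. Our lower bounds use the parse tree method of
\cite{JS}, which was applied to graph patterns by \cite{KPR} and to database
joins by \cite{FKZ}. Those results concern equality constraints between
separate inputs. Here the task is to find exactly which such constraints the
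inequalities in \eqref{eq:t} can express in given dimensions, and the case of
ties needs a further argument based on matrix rank. Our reductions are in the
spirit of \cite{DG}, who related permutation patterns of length four to
$4$-cycles in graphs.

\section{The algorithms}

A quadruple is a set of four observations. It is \emph{split by $x$} if it
consists of a lower pair and an upper pair, with $x_p\prec x_{p'}$ whenever
$p$ is in the lower pair and $p'$ is in the upper pair. The lower pair is then
unique. Splitting by $y$ is defined in the same way.

\begin{definition}
A quadruple that is split by both $x$ and $y$ is \textbf{concordant} if the
two splits divide it into the same two pairs, and \textbf{discordant}
otherwise.
\end{definition}

Let $N_c$ and $N_d$ be the numbers of such quadruples. The factor
$a(x_{1234})$ is $1$ if $x$ splits the quadruple as $p_1p_2|p_3p_4$, is $-1$
if it splits it as $p_1p_3|p_2p_4$, and is $0$ otherwise. Summing over the
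$24$ orderings of each quadruple gives, as in the scalar case \citep{WDL},
\begin{equation}\label{eq:cd}
t^*=\frac{(n-4)!}{n!}\,(16N_c-8N_d).
\end{equation}

To say what it means to count quadruples, we attach an indeterminate weight
$w_p$ to each observation, as is usual in lower bounds for range searching.

\begin{definition}\label{def:count}
A \textbf{subtraction-free count} for a sample is a circuit of binary
additions and multiplications, with inputs $w_1,\dots,w_n$ and nonnegative
constants, whose output polynomial has the following property. For distinct
$p_1,\dots,p_4$, the coefficient of $w_{p_1}w_{p_2}w_{p_3}w_{p_4}$ is $1$ if
the quadruple is discordant and $0$ otherwise.
\end{definition}

The circuit may depend on the sample in any way. Its other coefficients are
unrestricted, so terms with a repeated index may be left for a later
correction.

\begin{theorem}\label{thm:upper}
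For fixed $r\ge s\ge1$, and $e$ as in Table~\ref{tab:e}, one can compute $t^*$
and construct a subtraction-free count in time $\Ot(n^e)$.
\end{theorem}

We work with the following sums over all $(p_1,\dots,p_4)\in\{1,\dots,n\}^4$:
\begin{align*}
C(w)&=\sum I(x_{1234})\,[I(y_{1234})+I(y_{3412})]\,
      w_{p_1}w_{p_2}w_{p_3}w_{p_4},\\
D(w)&=\sum I(x_{1234})\,I(y_{1324})\,w_{p_1}w_{p_2}w_{p_3}w_{p_4}.
\end{align*}
The nonzero terms of $D$ have distinct indices and list each discordant
quadruple once, so $N_d=D(1,\dots,1)$. Similarly, $4N_c$ is $C(1,\dots,1)$
less the terms with $p_1=p_2$ or $p_3=p_4$. These are easy to remove. In each
of the two summands of $C$ there are $M_p^2$ terms with $p_1=p_2=p$, where
$M_p$ is the number of observations in an open orthant with corner
$(x_p,y_p)$. Of these, $M_p$ also have $p_3=p_4$. The terms with $p_3=p_4$ are
counted using the opposite orthants. A range tree \citep{deBerg} gives all
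these numbers in time $\Ot(n)$.

We first treat the simplest case, and set up the tools for the others.

\subsection{The algorithm for a scalar $y$ without ties}

A \emph{matching problem} consists of four sets $P_1,\dots,P_4$, each of at
most $n$ weighted items. We call $1,2,3,4$ the \emph{roles}. For each
unordered pair $ij$ of roles, the items of $P_i$ and $P_j$ carry a \emph{key}
$\kappa_{ij}$ of $O(\log n)$ bits. A \emph{match} is a choice of one item
$p_i$ from each $P_i$ such that $\kappa_{ij}(p_i)=\kappa_{ij}(p_j)$ for all
six pairs. The \emph{value} of the problem is the sum over matches of the
product of the four weights. Its \emph{graph} has the roles as vertices, and
the pairs with a nonconstant key as edges. A \emph{pairing} is one of the
three divisions $ij|kl$ of the roles into two pairs.

\begin{lemma}\label{lem:match}
The value of a matching problem can be found without subtraction in time
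$\Ot(n^{7/4})$. This improves to $\Ot(n^{5/3})$ if the graph is not complete,
to $\Ot(n^{3/2})$ if it is contained in a $4$-cycle, and to $\Ot(n)$ if it is
contained in a tree.
\end{lemma}

\begin{proof}
For a tree, take a leaf $i$ with neighbour $j$. For each value of
$\kappa_{ij}$, add the weights of the items of $P_i$ with that value, and
multiply the weights of the corresponding items of $P_j$ by the total. Remove
$i$ and repeat.

In the other cases, first merge the items of each $P_i$ that agree in all
three keys, adding their weights. Fix $h\ge1$. Call a value of $\kappa_{ij}$
heavy if more than $n/h$ items of $P_i$ and $P_j$ together carry it, and light
otherwise. For each edge choose either its heavy values or its light values,
and delete the items with the other kind. This divides the matches among at
most $2^6$ problems, in each of which every edge is either heavy or light. We
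regard pairs outside the original graph as heavy.

In one such problem, let $v_{ij}$ be the number of values of $\kappa_{ij}$,
and let $m_{ij}$ be the number of pairs in $P_i\times P_j$ that agree on it.
For $\{i,j,k,l\}=\{1,2,3,4\}$ we have
\[
v_{ij}\le 2h\ \text{ if $ij$ is heavy},\qquad
m_{ij}\le n^2/h\ \text{ if $ij$ is light},\qquad
m_{ij}\le n\,v_{ik}v_{il}.
\]
The last bound holds because an item of $P_j$, together with values of
$\kappa_{ik}$ and $\kappa_{il}$, determines the item of $P_i$. After sorting,
we have two procedures.
\begin{enumerate}
\item[(I)] List the $m_{ij}$ pairs and total their weights for each value of
$(\kappa_{ik},\kappa_{il},\kappa_{jk},\kappa_{jl})$. Do the same for the
$m_{kl}$ pairs. Multiply corresponding totals and add. The cost is
$\Ot(m_{ij}+m_{kl})$.
\item[(II)] Combine each of the $m_{ij}$ pairs with each value of
$\kappa_{kl}$. All six keys are then known, and the other two items can be
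looked up. The cost is $\Ot(m_{ij}v_{kl})$.
\end{enumerate}

Suppose that $34$ is not an edge, so $v_{34}\le1$. If $12$ is light, (II)
costs $\Ot(n^2/h)$. If $14$ and $23$ are both light, (I) costs the same.
Otherwise $12$ is heavy and, exchanging $1\leftrightarrow2$ and
$3\leftrightarrow4$ if necessary, so is $14$. We then apply (I) to $13|24$,
for which
\[
m_{13}+m_{24}\le n\,v_{12}v_{14}+n\,v_{14}v_{34}.
\]
This is $O(nh^2)$, and it is $O(nh)$ if $12$ is not an edge either. The
choices $h=n^{1/3}$ and $h=n^{1/2}$ give the exponents $5/3$ and $3/2$.

For the complete graph take $h=n^{1/4}$. If both pairs of some pairing are
light, use (I). Otherwise choose a heavy pair from each pairing. Any two of
these meet, so they form a triangle or a star. If there is a heavy triangle,
say $23,24,34$, use (II), with
$m_{12}v_{34}\le n\,v_{23}v_{24}v_{34}=O(nh^3)$. If there is none, there is a
heavy star, say $12,13,14$, and $34$ must be light. Then use (I), with
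$m_{12}+m_{34}=O(nh^2+n^2/h)$.
\end{proof}

Now replace each coordinate of the data by its rank, giving equal values equal
ranks, and write the ranks as strings of $b=\lceil\log_2n\rceil$ bits.

\begin{lemma}\label{lem:compare}
Let $G$ be a graph on the roles. Suppose that a condition on
$(p_1,\dots,p_4)$ depends only on coordinatewise comparisons of observations
$p_i$ and $p_j$ with $ij\in G$. Then the sum of
$w_{p_1}w_{p_2}w_{p_3}w_{p_4}$ over the tuples satisfying it is the sum of the
values of $\Ot(1)$ matching problems with graphs contained in $G$. These can
be constructed in time $\Ot(n)$.
\end{lemma}

\begin{proof}
Fix the outcome of every comparison. An equality is already an agreement of
keys. An inequality $u<v$ holds exactly when, for some $\ell<b$, the strings
share their first $\ell$ bits and the next bit is $0$ in $u$ and $1$ in $v$.
This $\ell$ is unique. Fix it for every inequality. The conditions on single
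bits then define the sets $P_i$, and the prefixes are the keys. Several keys
on the same pair are concatenated.
\end{proof}

The sum $C$ involves only the $4$-cycle with edges $13,14,23,24$. Hence $N_c$
can be computed in time $\Ot(n^{3/2})$ in all fixed dimensions, even with
ties.

If $y$ is a scalar without ties, every quadruple is split by $y$. Thus
$N_c+N_d$ is the number of quadruples split by $x$, which is the value of
$N_c$ for the sample $(x_p,x_p)_{p=1}^n$. This gives $t^*$ in time
$\Ot(n^{3/2})$. For a subtraction-free count, apply the two lemmas to the
condition
\[
I(x_{1234})=1,\qquad I(y_{1234})=I(y_{3412})=0,
\]
which involves the same $4$-cycle, and multiply the result by $1/4$.

\subsection{The algorithm for general data}

With ties, or with a vector $y$, a quadruple need not be split by $y$, and we
evaluate $D$ directly. All six pairs of roles are now compared, so the two
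lemmas give $\Ot(n^{7/4})$. For the smaller exponents we show that each
coordinate needs only one key, of which all its other keys are prefixes.

\begin{lemma}\label{lem:prefix}
The set of tuples of $b$-bit strings with $\max(u_1,u_2)<\min(u_3,u_4)$ is a
disjoint union of at most $b^4$ sets of the following form. There are
$i\in\{1,2\}$, $j\in\{3,4\}$ and lengths $\ell_1,\dots,\ell_4$, with
$\ell_i=\ell_j=\max_m\ell_m$. The set is defined by conditions on single
strings, and by the requirement that each $u_m$ shares its first $\ell_m$ bits
with $u_i$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the longest common prefix of $\max(u_1,u_2)$ and
$\min(u_3,u_4)$. These strings begin with $\sigma0$ and $\sigma1$
respectively. Let $\alpha<b$ be the length of $\sigma$, and let $\ell_m$ be
the length of the longest common prefix of $u_m$ and $\sigma$. Then
$\max(\ell_1,\ell_2)=\max(\ell_3,\ell_4)=\alpha$. We classify the tuples by
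the vector $(\ell_1,\dots,\ell_4)$. For each vector fix $i$ and $j$ attaining
the two maxima. Since $u_i$ begins with $\sigma$, a tuple in the class
satisfies:
\begin{enumerate}
\item[(i)] each $u_m$ shares its first $\ell_m$ bits with $u_i$;
\item[(ii)] bit $\ell_m+1$ of $u_m$ is $0$ for $m\le2$ and $1$ for $m\ge3$;
\item[(iii)] if $\ell_m<\alpha$, then bit $\ell_m+1$ of $u_i$ is $1$ for
$m\le2$ and $0$ for $m\ge3$.
\end{enumerate}
Conversely, assume (i)--(iii), and let $\sigma'$ consist of the first $\alpha$
bits of $u_i$. Each of $u_1,u_2$ either begins with $\sigma'0$, as $u_i$ does,
or precedes all strings beginning with $\sigma'$. Each of $u_3,u_4$ either
begins with $\sigma'1$, as $u_j$ does, or follows all such strings. So the
inequality holds, $\sigma=\sigma'$, and the tuple has the given vector.
Finally, (ii) and (iii) are conditions on single strings.
\end{proof}

Call $ij$ the \emph{central pair}, and their common prefix of length $\alpha$
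the \emph{long key}. Name the other roles $k,l$ so that $\ell_k\ge\ell_l$, and
call $ijk$ the \emph{central triple}. Condition (i) says that the central pair
agrees on $\alpha$ bits, the central triple on $\ell_k$ bits, and all four
roles on $\ell_l$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It remains to prove the column of Table~\ref{tab:e} that allows ties. Apply
Lemma~\ref{lem:prefix}, with the roles suitably renamed, to each of the $r+s$
coordinates in $D$ and in the two summands of $C$. This gives $\Ot(1)$ cases.
Fix one, and let $F$ be its set of central pairs, so that $|F|\le r+s$.

Agreement within a set of roles can be checked along any connected graph on
that set. The case is therefore a matching problem with graph contained in
$G$, provided that $G$ is connected, contains $F$, and induces a connected
graph on each central triple. Any $G\supseteq F$ that contains a $4$-cycle
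will do. So will a star containing $F$, since its centre then lies in every
central triple.

\emph{The exponent $5/3$.} In $C$ the pairs $12$ and $34$ are never central.
In $D$ they can be central only for a coordinate of $y$. So $F$ contains all
six pairs only if $s\ge2$ and $r+s\ge6$. Otherwise we take for $G$ the
complete graph less one edge outside $F$, and use Lemma~\ref{lem:match}.

\emph{The exponent $3/2$.} If $r+s=3$, then $F$ is contained in a $4$-cycle,
or is a star, or is a triangle. Lemma~\ref{lem:match} covers the first two
possibilities. Suppose, after renaming, that $F=\{12,13,23\}$, with long keys
$\sigma_{12},\sigma_{13},\sigma_{23}$. Let $P_m$ be the set of observations
satisfying the single-string conditions of role $m$. Once the three long keys
are fixed, the admissible tuples form a product of four sets. The total weight
of each set can be looked up, after grouping each $P_m$ by its three prefixes.

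It thus suffices to list $O(n^{3/2})$ triples of long keys that include all
those that occur, and to remove duplicates. At most $\sqrt n$ values of
$\sigma_{23}$ occur more than $\sqrt n$ times in $P_2$. We combine each of
them with each item of $P_1$. For the remaining values, at most $n^{3/2}$
pairs in $P_2\times P_3$ agree on $\sigma_{23}$, and each such pair determines
all three long keys.

\emph{The exponent $1$.} If $r+s=2$ and the two central pairs meet, take a
star for $G$. Otherwise name them $ij$ and $kl$ in such a way that the central
triples are $ijk$ and $jkl$, and take the path $i,j,k,l$.
\end{proof}

\section{The lower bounds}

\begin{theorem}\label{thm:lower}
Fix $r\ge s\ge1$ with $r+s\ge3$.
\begin{enumerate}
\item[(a)] For either column of Table~\ref{tab:e} and all large $n$, there is
a sample of size $n$, of the kind allowed in that column, for which every
subtraction-free count has $\Omega(n^e)$ multiplications.
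\item[(b)] Let the observations be drawn independently from a density on
$\mathbb R^{r+s}$ that is bounded away from zero on some open box, and let $e$
be the exponent without ties. With probability tending to one, every
subtraction-free count has at least $n^e/\log^5n$ multiplications.
\end{enumerate}
\end{theorem}

Additions are not charged in this theorem. The total weight of any set of
observations is therefore free, and no improvement in range counting can
affect the bounds.

We will select four disjoint sets of observations and give them the colours
$1,2,3,4$. For $p_i$ of colour $i$, let $T(p_1,p_2,p_3,p_4)$ be the indicator
that the quadruple is discordant. The next lemma is a form of the parse tree
argument of \cite{JS}.

\begin{lemma}\label{lem:parse}
Let $R$ consist of one pair from each of the three pairings of the colours. If
there is a subtraction-free count with $M$ multiplications, then $T$ is a sum
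of at most $18M$ terms
\begin{equation}\label{eq:term}
U(p_i,p_j)\,V(p_k)\,W(p_l),
\end{equation}
where $ij\in R$, $\{i,j,k,l\}=\{1,2,3,4\}$, and $U,V,W$ are nonnegative.
\end{lemma}

\begin{proof}
A parse tree is obtained by unfolding the circuit from its output, keeping one
input at each addition and both inputs at each multiplication. By
distributivity, the output is the sum over parse trees of the product of their
leaves. So $T(p_1,\dots,p_4)$ is the sum, over trees whose variable leaves are
exactly $w_{p_1},\dots,w_{p_4}$, of the product of the constant leaves.

Such a tree has three \emph{forks}, that is, multiplication nodes with
variable leaves in both subtrees. A fork divides the colours into those in its
left subtree, those in its right subtree, and the rest. At the top fork the
last block is empty. At each of the other two, the blocks have sizes $2,1,1$
in some order. The tree has shape $(ij)(kl)$ or $((ij)k)l$, and in both cases
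the two blocks of size two are $ij$ and $kl$. Hence exactly one fork has three
nonempty blocks with the block of size two in $R$.

Group the trees by the gate at this fork and by its ordered partition of the
colours. There are at most $M\cdot3\cdot3!$ groups. A tree in a group consists
of a parse tree of the left input of the gate, a parse tree of its right
input, and a parse tree of the output with a hole at the gate. Each piece has
one variable leaf of each colour prescribed for it. Conversely, any three such
pieces form a tree of the group, and the pieces can be recovered from the tree
because the chosen fork is unique. The sum over the group therefore factors as
in \eqref{eq:term}.
\end{proof}

We refer to $\{i,j\}$, $\{k\}$ and $\{l\}$ as the blocks of the term
\eqref{eq:term}.

\subsection{The lower bound without ties}

We place coloured points in the unit cube, using their coordinates to encode
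keys. In a coordinate of $x$ the colours $1,2$ are \emph{low} and $3,4$ are
\emph{high}. In a coordinate of $y$ the colours $1,3$ are low and $2,4$ are
high. To encode a key with values in $[K]=\{1,\dots,K\}$, divide the middle
third of $(0,1)$ into $K$ equal \emph{cells}, and each cell into three equal
open parts. There are three types of coordinate.
\begin{itemize}
\item Type $[i<j]$, with $i$ low and $j$ high, encodes a key $\kappa_{ij}$
carried by these two colours. A point lies in the cell given by its key, in
the first part for colour $i$ and in the second part for colour $j$.
\item Type $[2<3,4]$, used only in $x$, encodes a key $\delta$ carried by the
colours $2,3,4$. They use the first, second and third parts of a cell
respectively. This type stands for the two relations $2<3$ and $2<4$.
\item A neutral coordinate encodes nothing.
\end{itemize}
In every type, a colour that is not mentioned lies in the first third of
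$(0,1)$ if it is low, and in the last third if it is high.

We use the following designs, adding neutral coordinates to reach the
dimensions $r$ and $s$.
\begin{center}
\small
\begin{tabular}{llll}
\hline
& used when & coordinates of $x$ & coordinates of $y$\\
\hline
A & $s=1$ & $[1<3],[2<3,4]$ & $[1<4]$\\
B & $s=2,\ r\le3$ & $[1<3],[2<3,4]$ & $[1<4],[1<2]$\\
C & $s=2,\ r\ge4$ & $[1<3],[1<4],[2<4],[2<3]$ & $[1<2],[3<4]$\\
C$'$ & $s\ge3$ & $[1<3],[1<4],[2<4]$ & $[1<2],[3<4],[3<2]$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:design}
In each design, $T(p_1,\dots,p_4)=1$ if and only if, for every relation $i<j$
of the design, the corresponding key of $p_i$ is at most that of $p_j$.
\end{lemma}

\begin{proof}
If all these inequalities hold, the low colours precede the high colours in
every coordinate, and the quadruple is discordant.

Suppose that an inequality of $[2<3,4]$ fails. The two smallest points in that
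coordinate then have colours $\{1,3\}$ or $\{1,4\}$. In the coordinate $[1<3]$
they have colours $\{1,2\}$ or $\{2,3\}$. So $x$ does not split the quadruple.

Suppose that the inequality of a coordinate $[i<j]$ fails. Its two smallest
points then have colour $j$ and the low colour other than $i$. This pair
determines $i$ and $j$, so it cannot be the lower pair of another coordinate
$[i'<j']$ of the same vector. Nor can it be the lower pair of $[2<3,4]$, which
contains colour $1$, because that type is accompanied only by coordinates with
$i=1$. So the vector does not split the quadruple, except in the case of the
single coordinate of $y$ in design A. There the lower pair becomes $\{3,4\}$.
As $x$ can only split the quadruple as $12|34$, it is again not discordant.
\end{proof}

For an integer $q\ge2$, define a set $\mathcal K$ of assignments of values to
the keys, and a number $L$, as follows.
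\begin{center}
\small
\begin{tabular}{llcc}
\hline
design & assignments & $L$ & $|\mathcal K|$\\
\hline
A & $\kappa_{13},\kappa_{14},\delta\in[q]$ & $q^2$ & $q^3$\\
B & $\kappa_{12},\kappa_{13},\kappa_{14}\in[q]$, \ $\delta\in[q^2]$
  & $q^3$ & $q^5$\\
C, C$'$ & $\kappa_{12},\kappa_{13}\in[q^2]$, \
  $\kappa_{14}=f(\kappa_{12},\kappa_{13})$, \
  $\kappa_{23},\kappa_{24},\kappa_{34}\in[q]$ & $q^4$ & $q^7$\\
\hline
\end{tabular}
\end{center}
Thus $|\mathcal K|=L^e$, and each colour sees at most $L$ combinations of its
keys. The key patterns in A and B are the triangle and pyramid queries of
database theory \citep[see][]{AHS}. In C and C$'$, $f$ is a $q^2\times q^2$
table with entries in $[q^2]$, to be chosen later. Let $\lambda$ be the
largest number of times that a value occurs in one row or one column of $f$.
In A and B put $\lambda=1$.

A sample \emph{realises} the design if, for each colour and each combination
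of its keys arising from $\mathcal K$, it contains a point placed accordingly.
We select and colour one such point for each combination.

\begin{lemma}\label{lem:realise}
If a sample realises a design, every subtraction-free count for it has at
least $L^e/(18\lambda)$ multiplications.
\end{lemma}

\begin{proof}
Each assignment in $\mathcal K$ gives a quadruple with $T=1$, by
Lemma~\ref{lem:design}. Apply Lemma~\ref{lem:parse}, with $R=\{23,24,34\}$ in
A and B, and with $R=\{12,13,14\}$ in C and C$'$. It suffices to show that a
term is positive for at most $\lambda$ assignments.

Suppose that a term is positive at the quadruples $p$ and $p'$ of two
assignments. It is then positive at every quadruple that takes each of its
three blocks from either $p$ or $p'$. All terms are nonnegative, so these
mixed quadruples are discordant. Consider a relation $i<j$ whose colours lie
in different blocks. Take the block of $i$ from $p$ and that of $j$ from $p'$,
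and then do the reverse. Lemma~\ref{lem:design} gives an inequality in each
direction, so the two assignments agree on the key of this relation.

In A and B, colour $1$ is a block by itself, and at least one of $2<3$ and
$2<4$ joins different blocks. So the assignments are equal. In C and C$'$ they
agree on all keys except possibly one of
$\kappa_{12},\kappa_{13},\kappa_{14}$, which is determined by the term. Given
the other two, this key has at most $\lambda$ possible values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} without ties]
For (a), take the largest $q$ with $4L\le n$, and let $f$ be addition modulo
$q^2$, so that $\lambda=1$. Place the at most $4L$ required points, and
complete the sample arbitrarily. Every coordinate is chosen from an interval,
so ties can be avoided. Lemma~\ref{lem:realise} gives $\Omega(n^e)$.

For (b), rescale the coordinates so that the box is the unit cube. The
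distribution is a mixture in which the uniform distribution on the cube has
some weight $\pi>0$. With probability tending to one, at least $\pi n/2$
observations come from this component. Condition on which ones do, and use
only those. Take the largest $q$ with $L\le n/\log^2n$.

For each colour and each combination of its keys, consider the region in which
the required point must lie. For colour $1$ in C and C$'$, use instead one
region for each $(\kappa_{12},\kappa_{13})$, namely the union over all
$\kappa_{14}\in[q^2]$. These are at most $4L$ disjoint regions, each of volume
at least $9^{-(r+s)}/L$. The probability that one of them is empty is at most
\[
4L\exp\bigl(-\tfrac{\pi}{2}\,9^{-(r+s)}\log^2n\bigr)\longrightarrow0.
\]

In C and C$'$, define $f(\kappa_{12},\kappa_{13})$ to be the key $\kappa_{14}$
of the first observation in the corresponding region. Given which observations
fall in which regions, the entries of $f$ are independent and uniform on
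$[q^2]$. A given value occurs at least $k$ times in a given row or column with
probability at most $\binom{q^2}{k}q^{-2k}\le1/k!$. For
$k=\lceil\log n\rceil$ we have $2q^4/k!\to0$. So, with probability tending to
one, the sample realises the design with $\lambda\le\lceil\log n\rceil$.
Lemma~\ref{lem:realise} then gives $\Omega(n^e/\log^{2e+1}n)$ multiplications,
and $2e+1<5$.
\end{proof}

For a scalar $y$ without ties one may prefer to count concordant quadruples,
as \cite{Heller} do. The exponent $3/2$ is optimal for that count too. In the
coordinate of $y$ in design A, exchange the parts used by colours $1$ and $4$.
Lemma~\ref{lem:design} then describes the concordant quadruples, with $4<1$ in
place of $1<4$, and the rest of the proof is unchanged.

\subsection{The lower bound for data with ties}

The only remaining entry of Table~\ref{tab:e} is $5/3$ for $r\ge3$ and $s=1$.
Here we use the values of the coefficients, as well as which of them vanish.

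\begin{proof}[Proof of Theorem~\ref{thm:lower} with ties]
Use the keys and ranges of design B, with the largest $q$ such that
$4q^3\le n$. Give $x$ the coordinates $[1<3]$, $[1<4]$ and $[2<3,4]$, and
neutral ones as needed. Let $y$ be of type $[1<2]$, except that points of
colours $1$ and $2$ are both placed at the midpoint of their cell.

As in Lemma~\ref{lem:design}, a quadruple with one point of each colour is
split by $x$ exactly when the four inequalities of $x$ hold, and the split is
then $12|34$. If $\kappa_{12}(p_1)=\kappa_{12}(p_2)$, the two middle values of
$y$ are tied, and $y$ does not split the quadruple. Otherwise the lower pair
in $y$ is $\{1,3\}$ or $\{2,3\}$. Hence $T=1$ exactly when the inequalities of
$x$ hold and $\kappa_{12}(p_1)\ne\kappa_{12}(p_2)$.

For each of the $q^4$ values of $(\kappa_{13},\kappa_{14},\delta)$, consider
the \emph{slice} of quadruples whose points carry these values. In a slice
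$p_3$ and $p_4$ are fixed, while $p_1$ and $p_2$ each range over the $q$
values of $\kappa_{12}$. The restriction of $T$ to the slice is the
$q\times q$ matrix with zeros on the diagonal and ones elsewhere. Its
eigenvalues are $q-1$ and $-1$, so its rank is $q$.

Apply Lemma~\ref{lem:parse} with $R=\{23,24,34\}$. The mixing argument of
Lemma~\ref{lem:realise}, applied to the relations of $x$, shows that each term
is nonzero on at most one slice. On that slice it has rank one, because $p_1$
is a block by itself. Every slice therefore needs at least $q$ terms of its
own. It follows that $18M\ge q^5=\Omega(n^{5/3})$.
\end{proof}

\subsection{Algorithms with subtraction}

A \emph{rank statistic of degree four} is an average, over ordered tuples of
four distinct observations, of a fixed rational-valued function of the
outcomes of their coordinatewise comparisons. Both versions of $t^*$ are
examples.

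\begin{theorem}\label{thm:general}
\mbox{}
\begin{enumerate}
\item[(a)] Every rank statistic of degree four in fixed dimension can be
computed in time $O(n^{1.704})$.
\item[(b)] Let $r+s\ge3$ and $c\ge1$. If $t^*$ can be computed exactly in time
$O(n^c)$ on samples without ties, then the triangles in a graph with $m$ edges
can be counted in time $\Ot(m^c)$.
\item[(c)] Under the same assumption with $r,s\ge2$ and $r+s\ge6$, every rank
statistic of degree four in every fixed dimension can be computed in time
$\Ot(n^c)$. For the partial version of $t^*$ this implication holds whenever
$r,s\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Treat the index of an observation as an extra coordinate, so that distinctness
is expressed by comparisons. By Lemma~\ref{lem:compare}, a rank statistic of
degree four is then a linear combination of the numbers of matches in $\Ot(1)$
matching problems.

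(a) In the proof of Lemma~\ref{lem:match} for the complete graph, every case
costs $\Ot(n^2/h+nh^2)$ except that of a heavy triangle $23,24,34$. In that
case the three keys of an item of $P_1$ select three matrices of weights, from
$P_2$, $P_3$ and $P_4$, each of order at most $2h$. The contribution of the
item is its weight times the trace of their product. Such matrices can be
multiplied in time $O(h^{2.373})$ \citep{LeGall}. The total is
$\Ot(n^2/h+nh^{2.373})$, and we take $h=n^{1/3.373}$.

For (b) and (c) it suffices to treat the smallest dimensions, because
repeating a coordinate changes neither version of $t^*$. Given four sets of
items with keys, renumber the keys by consecutive integers, and place one
point for each item according to a design, avoiding ties. Attach a sign
$\theta_{ij}=\pm1$ to each relation $i<j$. Within every cell, put colour $j$
after colour $i$ if the sign is positive, and before it otherwise. In
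$[2<3,4]$, put colour $3$ after or before colour $2$ according to
$\theta_{23}$, and colour $4$ after or before both according to $\theta_{24}$.
Keep all other order relations fixed. With a constant number of calls to the
algorithm we obtain
\[
S=\sum_\theta\Bigl(\prod\theta_{ij}\Bigr)\frac{n!}{(n-4)!}\,t^*_\theta ,
\]
where $n$ is now the number of points placed.

A quadruple contributes nothing to $S$ if its ordering does not depend on one
of the signs. The sign $\theta_{ij}$ affects only points of colours $i$ and
$j$ in a common cell, except that in $[2<3,4]$ the sign $\theta_{24}$ also
affects colours $3$ and $4$ in a common cell. A contributing quadruple
therefore has one point of each colour, and all its shared keys agree. For
such a match, a negative sign has the effect of a failed inequality in
Lemma~\ref{lem:design}.

(b) Use design A, with the vertices of the graph as key values. For each edge,
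in both orientations, create a point of colour $1$ with the endpoints as
$(\kappa_{13},\kappa_{14})$, a point of colour $3$ with them as
$(\kappa_{13},\delta)$, and a point of colour $4$ with them as
$(\kappa_{14},\delta)$. For each nonisolated vertex $\delta$, create a point
of colour $2$. There are at most $8m$ points, and the matches are the ordered
triangles. A match is split by $x$ only if the three signs of $x$ are
positive. It is then discordant for $\theta_{14}=1$ and concordant for
$\theta_{14}=-1$. By \eqref{eq:cd} it contributes $-8-16$, so there are
$-S/144$ triangles.

(c) Designs C and C$'$ have a relation on each of the six pairs, so they
accommodate any matching problem. A match is split by both vectors only if all
signs are positive, and then it is discordant. So there are $-S/8$ matches.

For the partial version with $r=s=2$ we use a different placement, with signs
as before. In the first coordinate of $x$, put colours $2,4$ in cells given by
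$\kappa_{24}$, followed by colours $1,3$ in cells given by $\kappa_{13}$. In
the second, put colour $3$, then colours $1,4$ in cells given by
$\kappa_{14}$, then colour $2$. For a match, write $i\lhd j$ if $x_{p_i}$ is
smaller than $x_{p_j}$ in at least one coordinate. Each of $1\lhd3$, $1\lhd4$
and $2\lhd4$ holds exactly when its sign is positive, and the other nine
relations always hold. So an indicator $I(x_{ijkl})$ depends on all three
signs only if $\{i,j\}=\{1,2\}$. Its alternating sum over these signs is $1$
in that case and $0$ otherwise.

Construct $y$ in the same way, with the colours $1,2,3,4$ replaced by
$3,1,4,2$. Its signs control $3\lhd4$, $3\lhd2$ and $1\lhd2$, and they single
out the lower pair $\{1,3\}$. All six keys are now used, so only matches
contribute to $S$. After the alternating summation, the indicators of a match
take the same values as those of a discordant quadruple in the joint version.
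There are again $-S/8$ matches.
\end{proof}

\section{Conclusion}

In every fixed dimension the joint sign covariance can be computed in
subquadratic time, and Table~\ref{tab:e} gives the exact exponents for
subtraction-free counting of its discordant quadruples. We have not optimised
the logarithmic factors, which grow with $r+s$. For unrestricted algorithms we
have only the upper bounds and reductions above, and the true exponents remain
open. In particular, we do not know whether ties in a scalar $y$ still raise
the exponent when subtraction is allowed.

\end{document}
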